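\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{\bf Nash Equilibrium Seeking from Best Responses\\ Takes Exponential Time in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how fast a Nash equilibrium of a strongly monotone game can be found when the players use best responses instead of gradients. With gradients, the cost is linear in the condition number $\gamma$. We prove that every algorithm, centralized or distributed, deterministic or randomized, needs $2^{\gamma^{c}}$ best responses to reduce its distance to the equilibrium by ten percent, where $c>0$ is an absolute constant. This holds already for two players with smooth costs and actions of dimension at most $\gamma$. Conversely, we develop a distributed best-response procedure that converges geometrically in every strongly monotone game, with the dimension-free time constant $2^{O(\gamma\log\gamma)}$. For scalar actions and smooth costs, a polynomial number of best responses suffices.
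\end{abstract}

\section{Introduction}

In a non-cooperative game, each of several agents minimizes a cost that also depends on the decisions of the others. If the game is convex, its Nash equilibria solve the variational inequality for the pseudo-gradient \cite{FP}. Suppose this mapping is $\mu$-strongly monotone and $L$-Lipschitz, and let $\gamma=L/\mu$. The projection algorithm then converges with the rate $O(\exp\{-k/\gamma^2\})$, and operator extrapolation improves this to $O(\exp\{-k/\gamma\})$ \cite{KLL}.

When the players communicate only with their neighbors in a graph, polynomial dependence on $\gamma$ is retained by gradient play \cite{BG} and by proximally regularized responses \cite{BBG}. Tatarenko and Nedi\'c \cite{TN,TN2} obtain the rate $O(\exp\{-k/\gamma^2\})$ by an extrapolated method, and they ask for lower bounds for distributed methods in this class of games. Their extrapolation has a particular feature. The two points at which player $i$ compares its gradients differ only in its own action, so the correction accounts for the curvature of the player's own cost. A player that accounts for this curvature completely plays a \emph{best response}. Best responses need no step size, do not depend on the units of the costs, and determine the Nash equilibria. It is natural to ask whether they can be accelerated as well.

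The convergence guarantees for best responses that we know of need structure beyond strong monotonicity. Typical conditions are a contraction property or a potential \cite{SFPP,PO}, or a zero-sum game \cite{HS}. In general monotone games, a proximal term is added \cite{SFPP,BBG}, and this term reveals gradients. Exponential query lower bounds are known for general fixed points \cite{HPV}, and best-response oracles are known to be weak in large zero-sum matrix games \cite{HK}. Neither result concerns strongly monotone games. A best-response step can also be viewed as a gradient step with a large relative error, but the guarantees in \cite{Vas} cover only relative errors of order $\gamma^{-1/2}$. To our knowledge, no superpolynomial lower bound and no dimension-free upper bound was available for best responses in strongly monotone games.

This article provides both. Let $T^*(\gamma)$ be the worst-case number of best responses needed to halve the distance to the equilibrium in unconstrained games with condition number $\gamma$. We show that
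\[
2^{\gamma^{c}}\le T^*(\gamma)\le 2^{O(\gamma\log\gamma)} .
\]
The lower bound (Theorem~\ref{th:lower}) is the main result. It places no restriction on memory, communication or computation, and the hard games have polynomial dimension. Thus no averaging, momentum or extrapolation of best responses gives a polynomial rate. The upper bound (Theorem~\ref{th:upper}) is attained by a distributed procedure, which also handles constraints and merely monotone games. Theorem~\ref{th:scalar} shows that smooth games with scalar actions escape the lower bound. Finally, Section~\ref{sec:ex} gives a strongly monotone game with planar actions in which the classical best-response dynamics do not converge.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. Vectors carry the Euclidean norm, and derivatives carry the induced operator norms. The Jacobian of a mapping $g$ is $g'$, and $\mathcal P_S$ is the projection on a closed convex set $S$. A mapping $g$ is $\mu$-strongly monotone if $\ip{g(u)-g(v)}{u-v}\ge\mu\|u-v\|^2$ for all $u,v$, and monotone if this holds with $\mu=0$. All constants hidden in $O(\cdot)$ are absolute.

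\section{Best-Response Learning in Convex Games}

Player $i\in[n]$ chooses $x_i\in\Om_i\subseteq\R^{d_i}$ and has the cost $J_i(x_i,x_{-i})$. Let $\Om=\Om_1\times\dots\times\Om_n$. The pseudo-gradient is $F=(F_1,\dots,F_n)$ with $F_i=\nabla_{x_i}J_i$.

\begin{assumption}\label{as:convex}
Each $\Om_i$ is nonempty, closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$.
\end{assumption}

\begin{assumption}\label{as:mon}
The mapping $F$ is $\mu$-strongly monotone, $\mu>0$, and $L$-Lipschitz on the whole space. We set $\gamma=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:graph}
The players communicate over a connected graph of diameter $D$.
\end{assumption}

Under Assumptions~\ref{as:convex} and~\ref{as:mon} there is a unique Nash equilibrium $x^*$, characterized by $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in\Om$ \cite{FP}. Such games are in particular restricted strongly monotone. They belong to the class of \cite{TN}, where vector actions are admitted.

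\begin{definition}
The \emph{best response} of player $i$ is $B_i(x_{-i})=\arg\min_{w\in\Om_i}J_i(w,x_{-i})$. We write $B(x)=(B_i(x_{-i}))_{i\in[n]}$ and $r(x)=x-B(x)$.
\end{definition}

\begin{definition}
A \emph{best-response algorithm} knows $\Om$, $\mu$ and $L$. It chooses query points $x\in\Om$ adaptively, possibly at random, receives $B(x)$ for each of them, and finally outputs a point of $\Om$.
\end{definition}

A distributed procedure in which each player best responds to its own estimate of the joint action is a special case, with at most $n$ queries per round. We measure progress by
\[
V(x)=\ip{F(x^*)}{x-x^*}+\mu\|x-x^*\|^2,\qquad
\Gap(x)=\sum_{i=1}^n\Big[J_i(x)-\min_{w\in\Om_i}J_i(w,x_{-i})\Big].
\]
The function $V$ is convex, and $V(x)\ge\mu\|x-x^*\|^2$ on $\Om$. Convexity of the costs gives $\Gap(x)\le\ip{F(x)}{r(x)}$.

\begin{lemma}\label{lem:res}
Let Assumptions~\ref{as:convex} and~\ref{as:mon} hold, $x\in\Om$ and $r=r(x)$. Then
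\[
\ip{F(x)}{r}\ge\mu\|r\|^2,\qquad V(x)\le5\gamma^2\ip{F(x)}{r}.
\]
\end{lemma}

\begin{proof}
Let $y=B(x)$ and $f_i=F_i(y_i,x_{-i})$. Optimality gives $\ip{f_i}{w-y_i}\ge0$ for all $w\in\Om_i$. Assumption~\ref{as:mon} gives $\ip{F_i(x)-f_i}{r_i}\ge\mu\|r_i\|^2$ and $\|F_i(x)-f_i\|\le L\|r_i\|$. The choice $w=x_i$ proves the first claim. The choice $w=x_i^*$ yields $\ip{F(x)}{y-x^*}\le L\|r\|\|y-x^*\|$, whence
\[
V(x)\le\ip{F(x)}{x-x^*}\le\ip{F(x)}{r}+L\|r\|\big(\|r\|+\|x-x^*\|\big)
\le\Big(1+\gamma+\frac{\gamma^2}{2}\Big)\ip{F(x)}{r}+\frac{V(x)}2 .\qedhere
\]
\end{proof}

\section{Lower Bound Development}

\subsection{Hiding the Pseudo-Gradient}

In this section there are two players, with actions $x,y\in\R^N$, and $z=(x,y)$. We build games whose equilibrium is the zero of a monotone field $b$, while the best responses display a different field $R$. The two fields only have to form an acute angle.

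Fix smooth radial functions $\chi:\R^N\to[0,1]$ and $\Psi:\R^N\to[0,\infty)$, with $\Psi$ convex, such that
\begin{itemize}
\item $\chi(q)=1$ for $\|q\|\le2$, and $\chi(q)=0$ for $\|q\|\ge3$;
\item $\Psi(q)=0$ for $\|q\|\le1$, while $\Psi(q)\ge1$ and $\nabla^2\Psi(q)\succeq I$ for $\|q\|\ge2$;
\item the derivatives of $\chi$ of orders $1$ to $3$, and of $\Psi$ of orders $2$ to $4$, are $O(1)$.
\end{itemize}
For instance, let $\Psi(q)=\psi(\|q\|)$, where $\psi=0$ on $[0,1]$ and $\psi''$ increases smoothly to the value $8$, which it keeps on $[3/2,\infty)$. For $\rho>0$ put $\chi_\rho(q)=\chi(q/\rho)$ and $\Psi_\rho(q)=\rho^2\Psi(q/\rho)$.

\begin{lemma}\label{lem:real}
There is an absolute constant $C_1\ge1$ with the following property. Let $M\ge2$, let $b,R:\R^N\to\R^N$ be $C^\infty$, and let $K$ be the closure of $\{y:b(y)\ne R(y)\}$. Suppose that
\begin{enumerate}
\item[(i)] $b$ is $M^{-1}$-strongly monotone, and its derivatives of orders $1$ to $3$ are bounded by $M$;
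\item[(ii)] on $K$ we have $\ip{b}{R}\ge M^{-1}$, and $b$, $R$ and the derivatives of $R$ of orders $1$ to $3$ are bounded by $M$.
\end{enumerate}
Then for every $\lambda\ge M^{C_1}$ there is a game on $\R^N\times\R^N$ with $C^\infty$ costs such that $F$ is $(6M)^{-1}$-strongly monotone, $\|F'\|,\|F''\|\le\lambda^3$, and
\begin{equation}\label{eq:BR}
B_1(y)=y-\lambda^{-1}\Theta(R(y)),\qquad B_2(x)=x .
\end{equation}
Here $\Theta$ depends only on $M$ and $N$, and it is the identity on the ball of radius $M$. Moreover, $F(y,y)=(b(y),0)$. Hence the equilibrium is $(y^*,y^*)$, where $b(y^*)=0$.
\end{lemma}

\begin{proof}
On the open set where $\ip bR>0$, define $\Lambda$ by the BFGS formula
\[
\Lambda=I-\frac{RR^T}{\|R\|^2}+\frac{bb^T}{\ip bR},\qquad
\Lambda^{-1}=\Big(I-\frac{Rb^T}{\ip bR}\Big)\Big(I-\frac{bR^T}{\ip bR}\Big)+\frac{RR^T}{\ip bR}.
\]
Outside $K$, put $\Lambda=I$. These two open sets cover $\R^N$ and the definitions agree on their overlap. So $\Lambda$ is smooth, and $\Lambda R=b$ everywhere. On $K$ we have $\|R\|\ge M^{-2}$. Therefore $\Lambda$ and its first three derivatives are bounded by $M^{O(1)}$, and the formula for the inverse gives $\Lambda\succeq M^{-7}I$. Let
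\[
\phi(y,q)=\tfrac12\|q\|^2+\tfrac12\chi_M(q)\ip{(\Lambda(y)-I)q}{q}+M_1\Psi_M(q),
\]
where $M_1$ is a fixed power of $M$ that bounds the Hessian in $q$ of the middle term. Then $\nabla^2_{qq}\phi\succeq\Lambda$ for $\|q\|\le2M$, and $\nabla^2_{qq}\phi\succeq I$ for $\|q\|\ge2M$. All second and third derivatives of $\phi$ are bounded by some $M_2=M^{O(1)}$. Define the costs
\[
J_2(x,y)=\lambda^{-1}\phi\big(y,\lambda(x-y)\big),\qquad J_1(x,y)=J_2(x,y)+\ip{b(y)}{x}.
\]
With $q=\lambda(x-y)$, we have
\[
F_1=\nabla_q\phi+b(y),\qquad F_2=\lambda^{-1}\nabla_y\phi-\nabla_q\phi .
\]

Take a direction $\dot z=(\dot x,\dot y)$ and put $\dot q=\lambda(\dot x-\dot y)$. Since $F=\nabla J_2+(b(y),0)$,
\begin{align*}
\ip{F'\dot z}{\dot z}
&=\lambda^{-1}\nabla^2\phi\,[(\dot y,\dot q),(\dot y,\dot q)]+\ip{b'\dot y}{\dot y+\lambda^{-1}\dot q}\\
&\ge\lambda^{-1}\Big(M^{-7}\|\dot q\|^2-(2M_2+M)\|\dot q\|\|\dot y\|-M_2\|\dot y\|^2\Big)+M^{-1}\|\dot y\|^2\\
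&\ge\frac{\lambda}{2M^{7}}\|\dot x-\dot y\|^2+\Big(\frac1M-\frac{M^{O(1)}}{\lambda}\Big)\|\dot y\|^2 .
\end{align*}
If $C_1$ is large, this is at least $(\|\dot x-\dot y\|^2+\|\dot y\|^2)/(2M)\ge\|\dot z\|^2/(6M)$. The chain rule gives $\|F'\|,\|F''\|\le27M_2\lambda^2+M\le\lambda^3$.

In particular, each cost is strongly convex in the player's own action, so the best responses are the solutions of $F_i=0$. Both partial gradients of $\phi$ vanish at $q=0$. Hence $F(y,y)=(b(y),0)$ and $B_2(x)=x$.

Let $\Theta$ be the inverse of the odd, strongly monotone mapping $q\mapsto q+M_1\nabla\Psi_M(q)$, and take $q=-\Theta(R(y))$. If $y\in K$, then $q=-R(y)$ and $\nabla_q\phi=\Lambda q=-b(y)$. If $y\notin K$, then $\Lambda=I$ and $\nabla_q\phi=-R(y)=-b(y)$. In both cases $F_1=0$, which proves \eqref{eq:BR}.
\end{proof}

We next construct the two fields. Let $m$ be a sufficiently large integer, and set
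\[
N=m^{14},\quad\varepsilon=m^{-6},\quad\theta=m^{-2},\quad h=m^{-3},\quad\rho=2\sqrt m,\quad\ell=2^m-1 .
\]
Below, $I$ ranges over the dyadic intervals of $\{0,\dots,\ell\}$ of lengths $1,2,\dots,2^{m-1}$. The \emph{sibling} $I'$ of $I$ is the other half of the dyadic interval of twice its length. Attach a unit vector $u_I\in\R^N$ to each $I$. For now, assume that
\begin{equation}\label{eq:coh}
|\ip{u_I}{u_{\tilde I}}|\le\varepsilon\qquad\text{for all }I\ne\tilde I .
\end{equation}
For $t=0,\dots,\ell$, define the following sums of $m$ terms:
\[
\xi_t=\sum_{I\ni t}u_I,\qquad\zeta_t=\sum_{I\ni t}\sgn(\min I-\min I')\,u_{I'} .
\]
Both have norm at most $\sqrt{2m}$. For $s\ne t$, exactly one $I\ni t$ satisfies $s\in I'$, and for $s=t$ none does. Therefore
\begin{equation}\label{eq:tour}
|\ip{\zeta_t}{\xi_s}-\sgn(t-s)|\le m^2\varepsilon\qquad\text{for all }s,t .
\end{equation}
Thus exponentially many points are linearly ordered, with a polynomial margin, by an almost skew-symmetric pairing.

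\begin{remark}
Relation \eqref{eq:tour} is the dyadic factorization of the triangular sign matrix, whose logarithmic cost goes back to \cite{KP}. The link between long orders and best-response oracles also appears in \cite{ADDF}. Hiding a path from an algorithm follows \cite{HPV}, and doing so with random directions follows \cite{WS}. Letting one player imitate the other is a device from \cite{MT}. The task here is to make such a hidden path compatible with strong monotonicity on the whole space.
\end{remark}

\subsection{Analysis}

\begin{lemma}\label{lem:b}
Under \eqref{eq:coh}, there is a $C^\infty$ mapping $b:\R^N\to\R^N$ with the following properties.
\begin{enumerate}
\item[(a)] It is $m^{-2}$-strongly monotone. Its derivatives of orders $1$ to $3$, and its value at $0$, are bounded by $m^{O(1)}$.
\item[(b)] For $\|y\|\ge3\rho$ we have $b(y)=M_0\nabla\Psi_\rho(y)$, where $M_0$ depends only on $m$.
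\item[(c)] If $1\le t\le\ell$ and $|\ip{y}{u_I}|\le2\theta$ for all $I$ with $\min I\ge t$, then $\ip{b(y)}{y-\xi_t}\ge\frac12$.
\item[(d)] Its zero satisfies $\|y^*-\xi_\ell\|=O(m^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde\zeta_t=\zeta_t+m^{-2}\xi_t$, so that $\|\tilde\zeta_t\|\le\rho$. For $s\ne t$ we have $\|\xi_t-\xi_s\|^2\ge1$ by \eqref{eq:coh}, and $\ip{\zeta_t-\zeta_s}{\xi_t-\xi_s}\ge-4m^2\varepsilon$ by \eqref{eq:tour}. Hence the pairs $(\xi_t,\tilde\zeta_t)$ form a monotone set. Extend this set to a maximal monotone operator $A$.

We use the following standard facts \cite[Ch.~20--23]{BC}. The Yosida approximation $A_h$ is defined on $\R^N$, monotone and $h^{-1}$-Lipschitz. It satisfies $A_h(y)\in A(y-hA_h(y))$, and $\|A_h(y)\|\le\|w\|$ whenever $w\in A(y)$. Monotonicity of $A$ then gives
\begin{equation}\label{eq:yos}
\ip{A_h(y)}{y-\xi_t}\ge h\|A_h(y)\|^2+\ip{\tilde\zeta_t}{y-\xi_t-hA_h(y)}\ge\ip{\tilde\zeta_t}{y-\xi_t}-h\rho^2/4 .
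\end{equation}
Let $S$ be the convex hull of $\xi_0,\dots,\xi_\ell$. With a standard Gaussian vector $g\in\R^N$, define
\[
b_0(y)=A_h(y)+h^{-1}(y-\mathcal P_Sy)+m^{-2}y,\qquad b_1(y)=\mathbb E\,b_0(y+m^{-12}g).
\]
Both mappings are $m^{-2}$-strongly monotone and $3m^3$-Lipschitz. Moreover, $\|b_1-b_0\|\le3m^3m^{-12}\sqrt N=3m^{-2}$, and the derivatives of $b_1$ of orders $1$ to $3$ are bounded by $m^{O(1)}$. Since $\|A_h(\xi_0)\|\le\rho$, we also have $\|b_1(y)\|\le m^{O(1)}$ for $\|y\|\le3\rho$.

Let $\|y\|\le3\rho$. Write $\mathcal P_Sy=\sum_sw_s\xi_s$ as a convex combination, and put $d=\|y-\mathcal P_Sy\|$. By \eqref{eq:tour},
\[
\ip{\zeta_t}{y-\xi_t}\ge\sum_sw_s\sgn(t-s)-\rho d-2m^2\varepsilon .
\]
Further, $\ip{y-\mathcal P_Sy}{y-\xi_t}\ge d^2$ and $\rho d\le d^2/(2h)+h\rho^2/2$. As $\|y-\xi_t\|\le4\rho$, the terms $m^{-2}\xi_t$, $m^{-2}y$ and $b_1-b_0$ change the inner product with $y-\xi_t$ by $O(1/m)$. Together with \eqref{eq:yos}, this shows that for every $t$
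\begin{equation}\label{eq:key}
\ip{b_1(y)}{y-\xi_t}\ge\sum_sw_s\sgn(t-s)+\frac{m^3d^2}{2}-O(1/m).
\end{equation}

Suppose, in addition, that $y$ and $t$ are as in (c). The set $\{t,\dots,\ell\}$ is a disjoint union of at most $m$ intervals $I$, all with $\min I\ge t$. For each of them,
\[
\sum_{s\in I}w_s\le\ip{\mathcal P_Sy}{u_I}+m\varepsilon\le2\theta+d+m\varepsilon .
\]
Thus $\sum_{s\ge t}w_s\le md+O(1/m)$, and \eqref{eq:key} gives
\begin{equation}\label{eq:half}
\ip{b_1(y)}{y-\xi_t}\ge1-2md+\frac{m^3d^2}{2}-O(1/m)\ge1-O(1/m)\ge\frac12 .
\end{equation}

Finally, let $b=\chi_\rho b_1+M_0\nabla\Psi_\rho$, where $M_0$ is a fixed power of $m$ with $M_0\ge1+\|(\chi_\rho b_1)'\|$ everywhere. The symmetric part of $b'$ is at least $m^{-2}I$ for $\|y\|\le2\rho$, and at least $I$ for $\|y\|\ge2\rho$. This proves (a), and (b) is clear.

Convexity and $\Psi_\rho(\xi_t)=0$ give $M_0\ip{\nabla\Psi_\rho(y)}{y-\xi_t}\ge M_0\Psi_\rho(y)$. This quantity is nonnegative, and it is at least $1$ for $\|y\|\ge2\rho$. Together with \eqref{eq:half}, this proves (c).

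For (d), take $t=\ell$, so that the sum in \eqref{eq:key} equals $1-w_\ell\ge0$. If $\|y^*\|\ge2\rho$, then $\ip{b(y^*)}{y^*-\xi_\ell}\ge1-O(1/m)>0$, which is impossible. Hence $\chi_\rho(y^*)=1$, and \eqref{eq:key} at $y^*$ gives $1-w_\ell+m^3d^2/2=O(1/m)$. It follows that $\|y^*-\xi_\ell\|\le d+2\rho(1-w_\ell)=O(m^{-1/2})$.
\end{proof}

The visible field points only to the next element of the sequence $\xi_1,\xi_2,\dots$. Fix a smooth function $\omega:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\pi_0=0$ and
\[
\pi_t(y)=\prod_{I:\ \min I\ge t}\omega\big(\ip{y}{u_I}/\theta\big),\qquad t=1,\dots,\ell .
\]
Then $0=\pi_0\le\pi_1\le\dots\le\pi_\ell\le1$. With $a=\chi_{2\rho}\pi_\ell$, define
\begin{equation}\label{eq:R}
R(y)=(1-a(y))\,b(y)+\chi_{2\rho}(y)\sum_{t=1}^{\ell}\big(\pi_t(y)-\pi_{t-1}(y)\big)(y-\xi_t).
\end{equation}

\begin{proposition}\label{prop:pair}
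There is an absolute constant $C_2$ such that, under \eqref{eq:coh}, the pair $(b,R)$ satisfies the hypotheses of Lemma~\ref{lem:real} with $M=m^{C_2}$. Moreover, $\|R(y)\|\le M$ for $\|y\|\le7\rho$.
\end{proposition}

\begin{proof}
Hypothesis (i) is Lemma~\ref{lem:b}(a). The set $K$ lies in the closure of $\{a>0\}$, and hence in the ball of radius $6\rho$.

Let $a(y)>0$. Whenever $\pi_t(y)>0$, Lemma~\ref{lem:b}(c) applies to $y$ and $t$. Therefore $\ip bR\ge(1-a)\|b\|^2+a/2$. It applies in particular to $t=\ell$, which gives $\|b(y)\|\ge1/(14\rho)$. So $\ip bR\ge(14\rho)^{-2}$ on $\{a>0\}$, and by continuity on $K$.

The vector $R(y)$ is a convex combination of $b(y)$ and the vectors $y-\xi_t$. Hence $b$ and $R$ are bounded by $m^{O(1)}$ on the ball of radius $7\rho$.

It remains to bound the derivatives of $R$. Let $\|y\|\le6\rho$, and suppose that $k\ge1$ intervals satisfy $|\ip y{u_I}|\ge\theta/2$. Adding the corresponding $u_I$ with suitable signs, we get $k\theta/2\le6\rho\sqrt{k+k^2\varepsilon}$. This means $m^{-5}/576\le1/k+m^{-6}$, so $k=O(m^5)$. Near $y$, the factors of $\pi_t$ belonging to all other intervals are identically $1$. Thus, near $y$, every $\pi_t$ has $O(m^5)$ nonconstant factors, and the sum in \eqref{eq:R} has $O(m^5)$ nonzero terms. The product rule bounds the first three derivatives of $R$ by $m^{O(1)}$.
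\end{proof}

We are ready to state the main result.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ such that the following holds for all sufficiently large $m$. Let $\Om_1=\Om_2=\R^N$ with $N=m^{14}$. For every best-response algorithm that makes fewer than $2^{m-1}$ queries, there is a two-player game with $C^\infty$ costs that satisfies Assumptions~\ref{as:convex} and~\ref{as:mon} with $\mu=m^{-C}$ and $L=m^{C}$, has $\|F''\|,\|F(0)\|\le m^C$, and in which the output $\hat z$ satisfies
\[
\|\hat z-z^*\|\ge0.9\,\|z^*\|>0
\]
with probability at least $1-2^{-m}$.
\end{theorem}

\begin{proof}
Draw the vectors $u_I$ independently and uniformly from the unit sphere. When \eqref{eq:coh} holds, take the game of Lemma~\ref{lem:real} for the pair $(b,R)$, with $M=m^{C_2}$ and $\lambda=M^{C_1}$. It has the stated parameters. The objects $M_0$, $\lambda$ and $\Theta$ depend only on $m$.

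We compare the true run of the algorithm with an ideal run, which is defined for every draw. Let $\pi_0^j=0$, and let $\pi^j_t$ be the product defining $\pi_t$, restricted to the intervals with $t\le\min I<j$. In the ideal run, the $j$th query $(x^j,y^j)$ is answered by \eqref{eq:BR} with $R$ replaced by
\[
R^j(y)=(1-\chi_{2\rho}(y))M_0\nabla\Psi_\rho(y)+\chi_{2\rho}(y)\sum_{t=1}^{j}\big(\pi^j_t(y)-\pi^j_{t-1}(y)\big)(y-\xi_t).
\]
This answer involves only vectors $u_I$ with $\min I\le j$. By induction, the $j$th ideal query is independent of all $u_I$ with $\min I\ge j$. Likewise, the ideal output $(\hat x,\hat y)$ is independent of all $u_I$ with $\min I\ge2^{m-1}$.

If $w$ is independent of $u_I$, then $|\ip w{u_I}|>\varepsilon\|w\|$ has probability at most $2e^{-N\varepsilon^2/2}=2e^{-m^2/2}$. Take a union bound over $2^{O(m)}$ pairs. With probability at least $1-2^{-m}$, relation \eqref{eq:coh} holds together with
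\begin{align}
|\ip{y^j}{u_I}|&\le\varepsilon\|y^j\|&&\text{for all $j$ and all $I$ with }\min I\ge j,\label{eq:hide}\\
|\ip{w}{u_I}|&\le\varepsilon\|w\|&&\text{for $w\in\{\hat x,\hat y\}$ and all $I$ with }\min I\ge2^{m-1}.\label{eq:out}
\end{align}

On this event, $R^j(y^j)=R(y^j)$ for all $j$. Indeed, if $\|y^j\|>6\rho$, both equal $M_0\nabla\Psi_\rho(y^j)$. Otherwise, \eqref{eq:hide} and $6\rho\varepsilon\le\theta$ give $\pi_t(y^j)=\pi_t^j(y^j)$ for $t\le j$, and $\pi_t(y^j)=1$ for $t\ge j$. Then $a(y^j)=\chi_{2\rho}(y^j)$, and the first terms of $R$ and $R^j$ agree by Lemma~\ref{lem:b}(b). So the ideal run is the true run.

Every interval containing $\ell$ has $\min I\ge2^{m-1}$. By \eqref{eq:out}, $|\ip w{\xi_\ell}|\le m\varepsilon\|w\|$ for $w\in\{\hat x,\hat y\}$. Consequently $\|w-\xi_\ell\|^2\ge\|\xi_\ell\|^2-m^2\varepsilon^2$, where $\|\xi_\ell\|^2=m+o(1)$. Since $z^*=(y^*,y^*)$, Lemma~\ref{lem:b}(d) gives $\|z^*\|=\sqrt{2m}+o(1)$ and $\|\hat z-z^*\|\ge(1-o(1))\|z^*\|$. By averaging, some fixed draw satisfying \eqref{eq:coh} has this property with probability at least $1-2^{-m}$ over the randomness of the algorithm.
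\end{proof}

\section{Algorithm Development}

\subsection{Best Responses with Long Memory}

Theorem~\ref{th:lower} leaves open whether any bound in terms of $\gamma$ alone exists. We obtain one by mixing each best response with a heavy-tailed average of the player's own past. For $\beta\in(0,1/2]$, define weights by
\[
(1-\tau)^\beta=1-\sum_{k\ge1}p_k\tau^k,\qquad|\tau|\le1 .
\]
They are positive and sum to one, and $p_1=\beta$. Their tails satisfy
\begin{equation}\label{eq:tail}
\bar p_k:=\sum_{j>k}p_j=\prod_{j=1}^k\Big(1-\frac\beta j\Big)\le(k+1)^{-\beta},\qquad\sum_{k=0}^{T-1}\bar p_k\le2T^{1-\beta}.
\end{equation}

\begin{center}
\textbf{Algorithm 1: Long-Memory Best Response}\\[2pt]
\begin{tabular}{l}
\hline
Choose $\beta\in(0,1/2]$, an epoch length $T$, and $\bar x^0\in\Om$;\\
\textbf{for} $j=0,1,\dots$, all players $i\in[n]$ do\\
\quad set $x_i^t=\bar x_i^j$ for all $t\le0$;\\
\quad\textbf{for} $t=0,\dots,T-1$\\
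\qquad for $D$ rounds, forward the known entries of $x^t$ to the neighbors;\\
\qquad $x_i^{t+1}=\beta B_i(x^t_{-i})+\sum_{k\ge2}p_kx_i^{t+1-k}$;\\
\quad\textbf{end for};\\
\quad $\bar x_i^{j+1}=\frac1T\sum_{t=0}^{T-1}x_i^t$;\\
\textbf{end for}.\\
\hline
\end{tabular}
\end{center}

All updates are convex combinations, so all iterates are feasible. For a sequence $v=(v^t)_{t\in\mathbb Z}$ with finite support, put
\[
(\mathcal Dv)^t=v^t-\sum_{k\ge1}p_kv^{t-k},\qquad
\mathcal E(v)=\sum_t\ip{v^t}{(\mathcal Dv)^t}=\frac12\sum_t\sum_{k\ge1}p_k\|v^t-v^{t-k}\|^2 .
\]
Within one epoch, let $r^t=r(x^t)$. Let $v^t=x^t-x^0$ for $1\le t\le T$, and $v^t=0$ otherwise. The compact form of Algorithm~1 is
\begin{equation}\label{eq:compact}
(\mathcal Dv)^t=-\beta r^{t-1},\qquad t=1,\dots,T .
\end{equation}

\begin{remark}
The operator $\mathcal D$ is a fractional difference. The next lemma combines the multiplier argument of Zames and Falb \cite{ZF} with the sector condition for non-symmetric Dirichlet forms \cite{MR}.
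\end{remark}

\subsection{Analysis}

\begin{lemma}\label{lem:sector}
Let $G$ be $\mu$-strongly monotone, with $\mu\ge0$, and $L$-Lipschitz, and let $G(0)=0$. For $v$ with finite support and $g^t=G(v^t)$,
\[
\sum_t\ip{g^t}{(\mathcal Dv)^t}\ge(\mu-2\beta L)\,\mathcal E(v).
\]
\end{lemma}

\begin{proof}
The symmetric part of $\mathcal D$ contributes
\[
\frac12\sum_t\sum_{k\ge1}p_k\ip{g^t-g^{t-k}}{v^t-v^{t-k}}\ge\mu\mathcal E(v).
\]
The Fourier symbol of $\mathcal D$ is $(1-e^{-\mathrm i\vartheta})^\beta$, whose argument is at most $\pi\beta/2$ in modulus. So its imaginary part is bounded by $\tan(\pi\beta/2)\le2\beta$ times its real part. By the Parseval and Cauchy--Schwarz inequalities, the skew part of $\mathcal D$ contributes at most $2\beta\sqrt{\mathcal E(g)\mathcal E(v)}$ in modulus. Finally, $\mathcal E(g)\le L^2\mathcal E(v)$.
\end{proof}

\begin{proposition}\label{prop:epoch}
Let Assumption~\ref{as:convex} hold, and let Assumption~\ref{as:mon} hold with some $\mu\ge0$. In every epoch,
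\begin{equation}\label{eq:master}
\beta\sum_{t=0}^{T-1}\ip{F(x^t)}{r^t}\le2\beta^2L\sum_{t=0}^{T-1}\|r^t\|^2-(\mu-2\beta L)\mathcal E(v)-\sum_{s=1}^T\bar p_{T-s}\ip{F(x^0)}{v^s}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:compact}, the left side equals
\[
\beta\sum_{t=1}^T\ip{F(x^{t-1})-F(x^t)}{r^{t-1}}-\sum_{t=1}^T\ip{F(x^t)-F(x^0)}{(\mathcal Dv)^t}-\sum_{t=1}^T\ip{F(x^0)}{(\mathcal Dv)^t}.
\]
The first difference of $v$ is obtained from $\mathcal Dv$ by the causal filter $(1-\tau)^{1-\beta}$, whose coefficients have absolute sum $2$. Hence $\sum_{t=1}^T\|x^t-x^{t-1}\|^2\le4\beta^2\sum_{t=0}^{T-1}\|r^t\|^2$, which bounds the first sum. For the second sum, apply Lemma~\ref{lem:sector} to $G=F(x^0+\cdot)-F(x^0)$. For the third, use $\sum_{t=1}^T(\mathcal Dv)^t=\sum_{s=1}^T\bar p_{T-s}v^s$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:graph} hold. An epoch of Algorithm~1 takes $T$ best responses per player and $DT$ communication rounds.
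\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:mon}, choose $\beta=1/(4\gamma)$ and $T=\lceil(160\gamma^5)^{4\gamma}\rceil$. Then
\[
\mu\|\bar x^j-x^*\|^2\le V(\bar x^j)\le2^{-j}V(\bar x^0).
\]
\item[(b)] Let $F$ be merely monotone and $L$-Lipschitz, and let $\Om$ have finite diameter $\Delta$. Let $T\ge16$ be such that $\beta=2\ln\ln T/\ln T\le1/2$. Then, for any selection of best responses,
\[
\frac1T\sum_{t=0}^{T-1}\Gap(x^t)\le\frac{2\ln\ln T}{\ln T}\Big(4L\Delta^2+\|F(x^0)\|\Delta\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $2\beta L=\mu/2$. By Lemma~\ref{lem:res}, the first term on the right of \eqref{eq:master} is at most half of the left side. Since $v^t=0$ for $t>T$, we have $\mathcal E(v)\ge\frac12\sum_{s=1}^T\bar p_{T-s}\|v^s\|^2$. Since $\ip{F(x^*)}{x^s-x^*}\ge0$,
\[
-\ip{F(x^0)}{v^s}-\frac\mu4\|v^s\|^2\le\ip{F(x^*)}{x^0-x^*}+L\|x^0-x^*\|\|v^s\|-\frac\mu4\|v^s\|^2\le\gamma^2V(x^0).
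\]
Thus \eqref{eq:master} and \eqref{eq:tail} give
\[
\frac1T\sum_{t=0}^{T-1}\ip{F(x^t)}{r^t}\le16\gamma^3T^{-\beta}V(x^0).
\]
By Lemma~\ref{lem:res} and the convexity of $V$, we get $V(\bar x^{j+1})\le80\gamma^5T^{-\beta}V(\bar x^j)\le\frac12V(\bar x^j)$.

(b) We have $\|r^t\|,\|v^t\|\le\Delta$, so \eqref{eq:compact} gives $\mathcal E(v)\le\beta T\Delta^2$. Dividing \eqref{eq:master} by $\beta T$ bounds the average gap by $4\beta L\Delta^2+2\beta^{-1}T^{-\beta}\|F(x^0)\|\Delta$. It remains to note that $2T^{-\beta}=2(\ln T)^{-2}\le\beta^2$.
\end{proof}

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $\gamma$,
\[
2^{\gamma^c}\le T^*(\gamma)\le2^{O(\gamma\log\gamma)} .
\]
The lower bound holds for randomized algorithms, for two players, and in dimension at most $\gamma$. In monotone games on compact sets, the best worst-case gap attainable with $T$ best responses is $(\log T)^{-\Theta(1)}$, in units of $L\Delta^2+\|F(x^0)\|\Delta$.
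\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{th:lower} with $m=\lceil\gamma^c\rceil+2$ and $c$ small. Without constraints, $V(x)=\mu\|x-x^*\|^2$, so two epochs of Algorithm~1 halve the distance.

For the last claim, the upper bound is Theorem~\ref{th:upper}(b), applied to an iterate chosen uniformly at random. For the lower bound, take $m=\lceil\log_2T\rceil+2$ and restrict both players in Theorem~\ref{th:lower} to the ball of radius $7\rho$. There, $B_1$ moves $y$ by at most $M/\lambda\le1$, and it moves $y$ toward the origin when $\|y\|\ge6\rho$. So the best responses do not change, and they remain stationary points of the costs. This gives $\mu\|z-z^*\|\le\|F(z)\|\le L\|r(z)\|$. With probability at least $1-2^{-m}$, we conclude that $\Gap(\hat z)\ge\frac\mu2\|r(\hat z)\|^2\ge m^{-O(1)}$.
\end{proof}

\subsection{Scalar Actions}

The hard games have polynomially bounded $F''$, so smoothness alone does not help. It does help when the actions are scalar, the case used for the exposition in \cite{TN}. The reason is that clipping a scalar best response gives the best response within a small neighborhood.

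\begin{theorem}\label{th:scalar}
Let Assumptions~\ref{as:convex} and~\ref{as:mon} hold with $d_i=1$ for all $i$, and let every $\nabla F_i$ be $H$-Lipschitz, $H>0$. Put $\delta=\mu/(8H\sqrt n)$ and $\alpha=1/(2n\gamma^2)$. Starting from $x^0\in\Om$, let
\[
x^{k+1}=x^k+\alpha s(x^k),\qquad s_i(x)=\mathcal P_{[-\delta,\delta]}\big(B_i(x_{-i})-x_i\big).
\]
For $0<\epsilon\le\delta$, we have $\|x^k-x^*\|\le\epsilon$ whenever
\[
k\ge\frac{32n^2\gamma^2H\|F(x^0)\|}{\mu^2}+2n\gamma^3\ln\Big(1+\frac{2\gamma^3\|F(x^0)\|}{H\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $e_i$ be the $i$th unit vector, and define
\[
U_i(x,\sigma)=J_i(x)-J_i(x+\sigma e_i)=-\sigma\int_0^1F_i(x+\vartheta\sigma e_i)\,d\vartheta .
\]
This function is $\mu$-strongly concave and $L$-smooth in $\sigma$. Call $\sigma$ admissible at $x$ if $|\sigma|\le\delta$ and $x_i+\sigma\in\Om_i$. The maximum over admissible $\sigma$ is attained at $s_i=s_i(x)$. Put $U(x)=\sum_iU_i(x,s_i)$ and $g_i=-F_i(x+s_ie_i)$. Optimality gives $g_is_i\ge0$, and $U_i(x,0)=0$ gives
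\begin{equation}\label{eq:U}
\ip gs+\frac\mu2\|s\|^2\le U(x)\le\ip gs+\frac L2\|s\|^2 .
\end{equation}

Let $x^+=x+\alpha s$, and let $\sigma$ be admissible at $x^+$. If $|s_i|=\delta$, then $g_i(\sigma-s_i)\le0$. If $|s_i|<\delta$, then $x_i+s_i$ is the best response, and testing its optimality at $x_i^++\sigma$ gives $g_i(\sigma-s_i)\le-\alpha g_is_i$. Also, $|\partial_\sigma U_i(x^+,s_i)-g_i|\le L\alpha\|s\|$. Strong concavity therefore yields
\[
U_i(x^+,\sigma)\le U_i(x^+,s_i)+\frac{L^2\alpha^2\|s\|^2}{2\mu}-\alpha g_is_i\mathbf 1\{|s_i|<\delta\}.
\]
As $\alpha\|s\|\le\delta$, the integral formula gives
\[
U_i(x^+,s_i)\le U_i(x,s_i)-\alpha s_i\ip{\nabla F_i(x)}{s}+2\alpha H\delta|s_i|\|s\| .
\]
Sum over $i$, and use $\ip{F'(x)s}{s}\ge\mu\|s\|^2$ and $\sum_i|s_i|\le\sqrt n\|s\|$. With the chosen $\delta$ and $\alpha$,
\[
U(x^+)\le U(x)-\frac{\alpha\mu}{2}\|s\|^2-\alpha\sum_{i:\ |s_i|<\delta}g_is_i .
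\]

A step with some $|s_i|=\delta$ lowers $U$ by at least $\alpha\mu\delta^2/2$. Since $0\le U$ and $U(x^0)\le\delta\sqrt n\|F(x^0)\|$, there are at most $32n^2\gamma^2H\|F(x^0)\|/\mu^2$ such steps. By \eqref{eq:U}, every other step gives $U(x^+)\le(1-\alpha/\gamma)U(x)$. Hence $U(x^k)\le\mu\epsilon^2/(10\gamma^3)$ for the stated $k$.

At $x=x^k$, relation \eqref{eq:U} now gives $\|s\|<\delta$, so $s=-r(x)$. Then $\ip{F(x)}{r(x)}\le\ip gs+L\|s\|^2\le2\gamma U(x)$, and Lemma~\ref{lem:res} yields $\|x-x^*\|\le\epsilon$.
\end{proof}

As in Algorithm~1, each step can be carried out in $D$ communication rounds.

\section{An Example}\label{sec:ex}

Lemma~\ref{lem:real} also shows that the classical dynamics can fail to converge in low dimension. Let $N=2$, and let $Q_\vartheta$ be the rotation by the angle $\vartheta$. Take a smooth function $a:\R^2\to[0,1]$ with $a=1$ for $2\le\|y\|\le4$, and $a=0$ for $\|y\|\le1$ and for $\|y\|\ge5$. Put
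\[
b(y)=Q_{\pi/3}y,\qquad R(y)=(1-a(y))Q_{\pi/3}y+a(y)Q_{2\pi/3}y .
\]
Then $\ip bR\ge\|y\|^2/2$ and $\|R(y)\|\le\|y\|$. So the lemma applies with some $M\ge8$, and it gives a strongly monotone game with equilibrium $0$.

Consider $z^{k+1}=z^k+\alpha_k(B(z^k)-z^k)$ with arbitrary $\alpha_k\in(0,1/2]$. The choice $\alpha_k=1/(k+2)$ is fictitious play on averaged actions. Write $p=(x+y)/2$ and $q=\lambda(x-y)$, and consider the set
\[
Z=\{3\le\|p\|\le7,\ \|q\|\le4\}.
\]
On $Z$ we have $\|y-p\|\le2/\lambda$ and $\|R(y)\|\le8$, and the iteration reads
\[
p^+=p-\frac{\alpha_k}{2\lambda}R(y),\qquad q^+=(1-2\alpha_k)q-\alpha_kR(y).
\]
Thus $\|q^+\|\le4$, $\|p^+-p\|\le2/\lambda$, and
\[
\|p^+\|^2-\|p\|^2=-\frac{\alpha_k}{\lambda}\big(\ip{R(y)}{y}+O(1/\lambda)\big).
\]
The inner product equals $-\|y\|^2/2$ for $2\le\|y\|\le4$, and $\|y\|^2/2$ for $\|y\|\ge5$. For large $\lambda$, the norm $\|p\|$ therefore increases when $\|p\|\le3.5$ and decreases when $\|p\|\ge6$. So $Z$ is invariant. It has nonempty interior and stays away from the equilibrium. Passing to the limit of small steps gives the same conclusion for $\dot z=B(z)-z$. Algorithm~1, by contrast, converges geometrically in this game.

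\section{Conclusion}

Strong monotonicity makes a Nash equilibrium easy to find from gradients, but not from best responses. Their worst-case cost is exponential in a power of the condition number, for all algorithms and already with two players. A distributed procedure with long memory shows that the cost is never worse than exponential, whatever the dimension.

Several questions remain. The constant $c$ is small and was not optimized, so the exact power of $\gamma$ is open. The lower bound uses vector actions, and for scalar actions we do not know whether the smoothness assumption in Theorem~\ref{th:scalar} can be removed. The lower bound applies to the restricted strongly monotone class of \cite{TN}, whereas both upper bounds use monotonicity between all pairs of points.

\end{document}
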